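# How Much of the Blur Does Variational Bayes Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind deconvolution, a blur kernel and a sharp image must both be inferred from their convolution. Wipf and Zhang showed that variational Bayesian (VB) algorithms for this task minimize an explicit cost with kernel penalty $\log\|k\|_2^2$, and argued that the image prior should be chosen to tell sharp images from blurry ones. Such costs are usually judged by comparing the true kernel with the no-blur kernel. We ask instead where the global minimum lies. In the noiseless, large-image model with independent gradients, the answer for wide blurs does not depend on the prior. If the gradients have finite variance, VB removes exactly half of the blur: the modulus of the estimated transfer function is the square root of the true one. If they have tail index $\alpha\in(1,2)$ and the blur is Gaussian, the estimate is a Gaussian with the fraction $\alpha/(3\alpha-2)$ of the true variance. The whole of that blur is removed precisely when $\alpha\le1$. The results cover the Jeffreys prior, generalized Gaussian priors and Gaussian mixtures, subject to a moment condition. For the Jeffreys prior we also give an explicit noise level below which the partial-deblurring laws govern the full VB cost on sets of invertible kernels.

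## 1. Introduction

A blurred photograph records only a combination of the scene and the blur, and blind deconvolution is the task of separating the two. The standard model is

$$y=k^\star*x^\star+n,\tag{1}$$

where $k^\star$ is the blur kernel, $x^\star$ is the sharp image in the gradient domain, and $n$ is white Gaussian noise. VB algorithms (Fergus et al., 2006; Levin et al., 2011b) are among the most influential estimators for this model, and Wipf and Zhang (2013) found a transparent form for the cost that they minimize. Much is known about whether costs of this type prefer the true kernel to the trivial explanation with no blur. Here we determine which kernel the VB cost prefers to all others.

Section 2 recalls the cost and poses the question. Section 3 answers it, first for gradients of finite variance, then for heavy tails and other kernel norms, and finally for small positive noise. Section 4 compares the results with earlier analyses and states their limits, and Section 5 concludes. Proofs are collected in Appendix A.

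## 2. Full versus Partial Deblurring

Levin et al. (2011a) showed that joint maximum a posteriori (MAP) estimation with a flat kernel prior prefers the no-blur kernel $\delta$ to $k^\star$, even when the gradients are drawn independently from the assumed prior. VB was meant to avoid this failure. By Theorem 1 of Wipf and Zhang (2013), and ignoring boundary effects, VB on an image of $m$ pixels performs coordinate descent on

$$\mathcal L(x,k)=\frac1\lambda\|y-k*x\|_2^2+\sum_i g_{\rm VB}\Big(x_i,\frac{\lambda}{\|k\|_2^2}\Big)+m\log\|k\|_2^2,\tag{2}$$

$$g_{\rm VB}(x,\rho)=\min_{\gamma\ge0}\Big[\frac{x^2}{\gamma}+\log(\rho+\gamma)+f(\gamma)\Big].$$

Here $\lambda$ is the noise parameter, which is lowered during the iterations, and $f$ encodes the prior. The function $g=g_{\rm VB}(\cdot,0)$ is $-2\log$ of the prior density, up to a constant. Wipf and Zhang recommend a constant $f$, which gives the Jeffreys prior. We take that constant to be $-1$, so that $g(x)=\log x^2$. At $\lambda=0$ the problem becomes

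$$\min_{x,k}\ \sum_i g(x_i)+m\log\|k\|_2^2\quad\text{s.t. } y=k*x.\tag{3}$$

The true and no-blur explanations are only the endpoints of a large family. Whenever $k^\star=k*h$, the kernel $k$ and the image $h*x^\star$ are feasible for (3). This pair removes the part $k$ of the blur and leaves the part $h$ in the image. The term $\log\|k\|_2^2$ rewards a wide $k$, while the image penalty rewards the loss of contrast caused by a wide $h$. Where is the balance struck? We reach three conclusions for wide blurs.

- The balance does not depend on the prior. For generalized Gaussian gradients, the Jeffreys prior and the true density give the same answer.
- It depends on the gradients only through their tail index. All finite-variance distributions, however peaked, lead to an even split.
- Complete removal of a Gaussian blur requires tails at least as heavy as those of the Cauchy law.

## 3. Analysis of the Noiseless VB Cost

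### 3.1 Notation and Definitions

Kernels are real sequences on $\mathbb Z^d$, $d\ge1$, and $k^\star\in\ell_1$ is nonzero. We write $\hat k$ for the Fourier transform. Frequency integrals, and the measure $|B|$ of a frequency set, refer to the uniform probability measure on $[-\pi,\pi]^d$. We put $\|h\|_\alpha=(\sum_j|h_j|^\alpha)^{1/\alpha}$ for all $\alpha>0$, and $q'=q/(q-1)$.

As in Levin et al. (2011a) and Section 4 of Wipf and Zhang (2013), the gradients $x^\star_j$ are independent copies $X_j$ of a symmetric random variable $X$.

**Definition 1.** $X$ has *tail index* $\alpha\in(0,2]$ if its characteristic function satisfies $1-\varphi(u)\sim c|u|^\alpha$ as $u\to0$, for some $c>0$.

Tail index $2$ means finite, nonzero variance. For $\alpha<2$ the condition holds when $P(|X|>s)\sim c's^{-\alpha}$ with $c'>0$.

**Definition 2.** A penalty $g$ is *regular* if it is even, continuous on $\mathbb R$ and non-decreasing in $|x|$, if $\int e^{-g/2}<\infty$, and if $g(x)\le C(1+|x|^p)$ for some $p<\alpha$ (or for $p=2$ when $\alpha=2$). It is *admissible* in either of two cases:

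1. $X$ has a bounded density, and $g$ is regular or is the Jeffreys penalty $\log x^2$.
2. $g$ is regular and $g(x)/\log|x|\to\infty$ as $|x|\to\infty$.

The second case allows exactly sparse gradients, such as Bernoulli–Gaussian ones, with $g(x)=|x|^p$. Throughout, $X$ has a tail index and $g$ is admissible.

**Definition 3.** A *splitting* of $k^\star$ is a pair $(k,h)\in\ell_1\times\ell_\alpha$ with $k*h=k^\star$. Its cost is

$$J(k,h)=\mathrm E\,g(W_h)+\log\|k\|_2^2,\qquad W_h=\sum_jh_jX_j,\tag{4}$$

and $J^\star$ is the infimum over all splittings. For blurs $k_t^\star$ indexed by $t\to\infty$, splittings $(k_t,h_t)$ form an *optimal family* if $J(k_t,h_t)-J_t^\star\to0$.

By the ergodic theorem, (4) is the cost per pixel in (3) of the image $h*x^\star$ in the large-image limit. The scale of $k$ is left free, as in the kernel update of Algorithm 1 of Wipf and Zhang (2013). This amounts to learning the scale of the prior, and it is immaterial for the Jeffreys prior.

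We allow signed kernels. Whenever some optimal family has $k_t\ge0$, the near-minimizers under the constraint $k\ge0$ also form optimal families, so our conclusions apply to them too.

### 3.2 Illustrative Example using a Tent Kernel

Take the Jeffreys prior, and let $X$ have density proportional to $\exp(-|x|^{1/2})$, a common model for natural images. This law is a Gaussian scale mixture $X=\sqrt\gamma Z$ with $Z$ standard normal (West, 1987). Hence $W_h$ has the law of $Z(\sum_jh_j^2\gamma_j)^{1/2}$, and two applications of Jensen's inequality give

$$0\le J(k,h)-\mathrm E\log X^2-\log\big(\|h\|_2^2\|k\|_2^2\big)\le\Delta,\qquad \Delta=\log\mathrm E\gamma-\mathrm E\log\gamma .$$

The left inequality is an equality exactly when $h$ has one nonzero entry. With $\gamma_E$ denoting Euler's constant, we have $\mathrm EX^2=120$, $\mathrm E\log X^2=4(1-\gamma_E)$ and $\mathrm E\log Z^2=-\gamma_E-\log2$. Thus $e^\Delta=60e^{3\gamma_E-4}<6.22$.

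Let $b$ be the uniform $4\times4$ kernel, and let $k^\star=b*b$ be the $7\times7$ tent. Then $\|k^\star\|_2^2/\|b\|_2^4=(11/4)^2>7.56$, and therefore

$$J(b,b)<J(k^\star,\delta)<J(\delta,k^\star).$$

The cost correctly ranks the sharp image above the blurry one. Yet even for this small kernel, it ranks the half-blurred image above both.

### 3.3 The Square-Root Law

For a blur $k^\star$ and a splitting $(k,h)$, define

$$a=\int|\hat k^\star|,\qquad d\mu=\frac{|\hat k^\star|}{a}\,d\omega,\qquad R=\frac{|\hat k|^2/\|k\|_2^2}{|\hat k^\star|/a}.$$

We call a family $k_t^\star$ *wide* if there are frequency sets $B_t$ with $|B_t|\to0$ and $\mu_t(B_t)\to1$. Examples are boxes and tents of growing size, and the discrete Gaussian $G_t\ge0$ of variance $t$ per axis, defined by

$$\hat G_t(\omega)=\exp\Big(-t\sum_{i=1}^d(1-\cos\omega_i)\Big).$$

**Theorem 1.** *Let $\alpha=2$.*

1. *For every $k^\star$ and every splitting, $\int(R+R^{-1})\,d\mu\le Ce^{J(k,h)-J^\star}$, where $C$ depends only on $g$ and the law of $X$.*
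2. *If $k^\star_t$ is wide, then every optimal family satisfies*
$$\int\bigg|\frac{|\hat k_t|^2}{\|k_t\|_2^2}-\frac{|\hat k_t^\star|}{a_t}\bigg|\to0,\tag{5}$$
*and the same holds with $h_t$ in place of $k_t$.*
3. *If $k^\star_t$ is wide and $|\hat k^\star_t|=|\hat b_t|^2$ with $b_t\in\ell_1$, then suitable positive multiples of $b_t$ are the kernels of an optimal family.*

Part 1 says that for any blur, a near-minimizer has $|\hat k|\propto|\hat k^\star|^{1/2}$ up to constant factors on most of the spectrum, as measured by $\mu$. Part 2 makes this asymptotically exact for wide blurs. The estimated kernel and the blur left in the image then have the same normalized power spectrum. By part 3, this remains true under $k\ge0$ for every wide blur with a nonnegative root, including tents and $G_t=G_{t/2}*G_{t/2}$.

In Fourier modulus, a wide Gaussian blur of standard deviation $s$ is thus estimated as one of standard deviation $s/\sqrt2$. The theorem makes no assertion about phase.

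### 3.4 Tail Dependency Analysis

No admissible prior alters (5), but heavier tails in the image do. For a Gaussian blur the effect can be computed exactly, and the phase is now determined as well.

**Theorem 2.** *Let $0<\alpha<2$ and $k_t^\star=G_t$, and put*

$$\theta=\begin{cases}1,&0<\alpha\le1,\\[2pt] \dfrac{\alpha}{3\alpha-2},&1<\alpha<2.\end{cases}$$

*For every optimal family there are signs $\epsilon_t$ and shifts $j_t\in\mathbb Z^d$ such that*

$$\bigg\|\frac{\epsilon_t\,k_t(\cdot+j_t)}{\|k_t\|_2}-\frac{G_{\theta t}}{\|G_{\theta t}\|_2}\bigg\|_2\to0.\tag{6}$$

*If $\alpha>1$, suitable positive multiples of $G_{\theta t}$ are the kernels of an optimal family, so (6) also holds under the constraint $k\ge0$.*

The fraction $\theta$ falls continuously from $1$ at $\alpha=1$, through $3/5$ at $\alpha=3/2$, to the value $1/2$ of Theorem 1. The competing kernels are not assumed to be Gaussian, symmetric or smooth.

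The idea behind both theorems is as follows. If $h$ is spread out, then $W_h$ is approximately a stable variable of scale $\|h\|_\alpha$. The prior can see only this scale, so the cost reduces to $2\log(\|h\|_\alpha\|k\|_2)$ plus a constant. The minimum of this product is given by the Cauchy–Schwarz inequality when $\alpha=2$, and by the sharp Young inequality when $1<\alpha<2$.

The main work is to show that a sparse prior cannot profit from keeping a few large entries in $h$. Such entries contribute negligibly to a wide blur, and they add an independent term to $W_h$, which strictly raises the penalty.

### 3.5 Other Choices for the Kernel Norm

Jin et al. (2018) treat the norm used to normalize the kernel as a design choice. The same proof quantifies its effect.

**Corollary 1.** *Let $1<\alpha\le2$, $1<q<\alpha'$ and $k^\star_t=G_t$, and replace $\|k\|_2$ by $\|k\|_q$ in (4). Then the conclusions of Theorem 2 hold, with $\ell_q$ norms in (6), for*

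$$\theta=\frac{\alpha'}{\alpha'+q'}.$$

For $g(x)=|x|^p$, this cost is equivalent to the image penalty alone under the constraint $\|k\|_q=1$. As $q\downarrow1$ we approach the usual normalization of MAP, and $\theta\to0$. The no-blur solution and the half-blur solution are therefore two points on one curve.

### 3.6 Connecting the Limit with the Full VB Cost

With the Jeffreys prior, a single zero pixel sends the cost in (3) to $-\infty$, so the relevance of $J$ to (2) needs proof. Let (1) hold on a periodic grid of $m=L^d$ pixels, with independent noise of variance at most $\lambda$. If $\hat k$ has no zeros, Wiener's lemma provides a convolution inverse $k^{-1}\in\ell_1$.

**Theorem 3.** *Use the Jeffreys prior and let $1<\alpha\le2$. Let $\mathcal K\subset\ell_1$ be a compact set of nonzero kernels with $|\hat k|\ge\eta\|k\|_2$ everywhere, for some $\eta>0$. For each $\lambda>0$, with probability tending to one as $m\to\infty$,*

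$$\sup_{k\in\mathcal K}\Big|\frac1m\min_x\mathcal L(x,k)-J(k,k^{-1}*k^\star)\Big|\le C\,\frac{\sqrt\lambda}{\eta a}\log^{3/2}\frac e\eta,\tag{7}$$

*where $C$ depends only on the law of $X$.*

Suppose that $\mathcal K_t$ contains the kernels of an optimal family and that the right side of (7) tends to zero. Then, with $m\to\infty$ first, the global minimizers of (2) over $\mathcal K_t$ obey Theorems 1 and 2.

For example, consider the one-dimensional blur $k^\star_j=t^{-1}(1-1/t)^j$, $j\ge0$. It is wide, has $a\asymp(\log t)/t$, and has a nonnegative (negative binomial) root. The value $\eta=1/(2\sqrt t)$ admits the true kernel, its root and $\delta$. So the square-root law holds once $\lambda=o(t^{-3}/\log t)$. For $G_t$, the bound requires $\lambda$ to be exponentially small in $t$.

## 4. The Trouble with Pairwise Comparisons

Most analyses of blind deconvolution costs concern the no-blur solution. Its dominance under MAP was established by Levin et al. (2011a), Benichoux et al. (2013) and Perrone and Favaro (2014). Nguyen et al. (2025) find that it persists for learned priors, and prove local recovery guarantees. Wipf and Zhang (2013), Cho and Lee (2017) and Jin et al. (2018) identify costs that prefer the sharp solution. Section 3.2 shows that such a preference does not locate the minimum, and Theorems 1 and 2 locate it.

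Recovery theorems under an $\ell_2$ kernel normalization address a different regime. Zhang et al. (2017) treat well-separated spikes. Kuo et al. (2019) treat shift-incoherent kernels with a sparsity rate that vanishes as the kernel grows, and they name smooth low-pass blurs as the main case outside their theory. Theorem 1 with $g(x)=|x|$ describes the noiseless bilinear lasso cost for such blurs at a fixed sparsity rate.

For quadratic penalties on both image and kernel, the problem decouples over frequencies and explicit square-root solutions are known (Justen and Ramlau, 2006; see also Wolf et al., 2025). This is the closest precedent for Theorem 1. The principle that filtering makes a signal more Gaussian was developed for blind deconvolution by Donoho (1981). To our knowledge, it is new that sparse priors applied to sparse images give asymptotically the same answer as quadratic penalties. We know of no precedent for Theorem 2 or Corollary 1.

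The results have the following limits.

- They concern global minima and independent gradients. They do not describe the path of a particular algorithm on real photographs.
- Theorems 1 and 2 range over all splittings, but the link to positive noise covers only the Jeffreys prior and invertible kernels.
- The Jeffreys prior with exactly sparse gradients is not admissible, because $J(k^\star,\delta)=-\infty$. This is the setting of the spike experiment of Wipf and Zhang (2013).
- Nothing is claimed when $\lambda$ is large enough for (2) to replace the image by a sparse approximation.

The last point suggests how to reconcile our results with the practical success of VB. In this model, better optimization at very small $\lambda$ cannot recover a wide blur from gradients with finite variance and a bounded density. The lower limit on $\lambda$ used in practice should therefore be regarded as part of the estimator.

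## 5. Conclusion

We have located the global minimum of the noiseless VB cost for wide blurs.

- With finite-variance gradients, the blur is shared equally between kernel and image, for every admissible prior.
- With tail index $\alpha\in(1,2)$, the kernel receives the fraction $\alpha/(3\alpha-2)$ of a Gaussian blur. With $\alpha\le1$ it receives all of it.
- The kernel norm changes this fraction by an explicit formula, whereas the image prior leaves it unchanged.

It remains open to remove the invertibility condition in Theorem 3, and to identify the limiting kernel for non-Gaussian blurs when $1<\alpha<2$.

## Appendix A: Proofs

### Preliminary Lemmas

Constants $C$ depend only on $g$ and the law of $X$. Let $S$ have characteristic function $e^{-c|u|^\alpha}$ and be independent of the $X_j$. To cover Corollary 1, we write $J$ with a general kernel norm $\|k\|_q$. Define

$$N(W)=\inf_{s>0}\big[\mathrm Eg(W/s)+2\log s\big].$$

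Then $N(\beta W)=N(W)+2\log\beta$ for $\beta>0$, and

$$\inf_{s>0}J(sk,h/s)=N(W_h)+2\log\|k\|_q.\tag{8}$$

**Lemma 1.** *Consider filters with $\|h\|_\alpha=1$.*

*(a) $P(|W_h|>s)\le Cs^{-\alpha}$. If $\alpha=2$, the variables $W_h^2$ are uniformly integrable.*

*(b) If $X$ has a bounded density, then $W_h$ has a density bounded by $C$.*

*(c) Every sequence $h_t$ has a subsequence along which, for each $i$, the $i$-th largest magnitude in $h_t$ converges to some $\xi_i$. Along it,*

$$W_{h_t}\Rightarrow W=\sum_i\xi_iX_i+\beta S,\qquad\beta^\alpha=1-\sum_i\xi_i^\alpha.\tag{9}$$

*Proof.* (a) We have $1-\varphi(u)\le C|u|^\alpha$ for all $u$, so $1-\prod_j\varphi(h_ju)\le C|u|^\alpha\sum_j|h_j|^\alpha$. The standard inequality

$$P(|W|>2/v)\le v^{-1}\int_{-v}^v(1-\mathrm Ee^{iuW})\,du$$

then gives both the convergence of the series and the tail bound. For $\alpha=2$, split each $X_j$ according to whether $|X_j|\le T$. This writes $W_h$ as a sum of two terms. The first has fourth moment at most $3T^4$, and the second has variance $\mathrm E[X^2;|X|>T]$. Uniform integrability follows.

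(b) If some $|h_j|^\alpha>1/2$, that summand alone has a uniformly bounded density. Otherwise we use the device of Ball (1986). Since $X$ has a bounded density, $\varphi\in L^2$, and $|\varphi|$ is bounded away from $1$ outside any neighborhood of $0$. Near $0$ we have $|\varphi(u)|\le e^{-c|u|^\alpha/2}$. Hence $\int|\varphi|^\nu\le C\nu^{-1/\alpha}$ for $\nu\ge2$.

Put $\nu_j=|h_j|^{-\alpha}$ for the nonzero entries, so that $\sum_j\nu_j^{-1}=1$. By the weighted arithmetic–geometric mean inequality,

$$\int\prod_j|\varphi(h_ju)|\,du\le\sum_j\nu_j^{-1}\int|\varphi(h_ju)|^{\nu_j}du\le\sum_j\nu_j^{-1}\,C|h_j|^{-1}\nu_j^{-1/\alpha}=C.$$

Fourier inversion gives the claim.

(c) The subsequence exists by a diagonal argument. By symmetry, only the magnitudes of the entries matter. Fix $u$ and $M$. The $M$ largest entries contribute to the characteristic function a factor tending to $\prod_{i\le M}\varphi(\xi_iu)$.

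The other entries are at most $M^{-1/\alpha}$ in magnitude. They contribute $\exp(-c|u|^\alpha(1+o(1))s_{t,M})$, where the $o(1)$ vanishes as $M\to\infty$ uniformly in $t$, and $s_{t,M}\to1-\sum_{i\le M}\xi_i^\alpha$. Let $t\to\infty$ and then $M\to\infty$. ∎

**Lemma 2.** *If $\|h_t\|_\alpha=1$ and $W_{h_t}\Rightarrow W$, then $N(W_{h_t})\to N(W)$, which is finite. Consequently there is a constant $C_0$ with*

$$\big|N(W_h)-2\log\|h\|_\alpha\big|\le C_0\quad\text{for all nonzero }h\in\ell_\alpha.\tag{10}$$

*If $W$ has the form (9) with $\beta>0$, then $N(W)\ge N(S)+2\log\beta$, with strict inequality if $\xi_1>0$.*

*Proof.* Write $W_t=W_{h_t}$. By Lemma 1(c), $W$ is not almost surely zero. If $X$ has a bounded density, Lemma 1(a,b) makes $\log W_t^2$ uniformly integrable, so $\mathrm E\log W_t^2\to\mathrm E\log W^2$. This proves the convergence for the Jeffreys prior.

For regular $g$, let $F_t(s)=\mathrm Eg(W_t/s)+2\log s$, and define $F$ from $W$ in the same way. Lemma 1(a) and the growth bound give $F_t(s_t)\to F(s)$ whenever $s_t\to s\in(0,\infty)$. Thus $F$ is continuous and the convergence is locally uniform.

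We next show that $F_t(s)\to\infty$ at both ends, uniformly in large $t$. For $s\to\infty$, use $F_t(s)\ge g(0)+2\log s$. For $s\to0$, choose $\varepsilon>0$ with $P(\varepsilon<|W_t|<1/\varepsilon)\ge\varepsilon$ for large $t$. In case 2 of Definition 2,

$$F_t(s)\ge g(0)+\varepsilon[g(\varepsilon/s)-g(0)]+2\log s\to\infty.$$

In case 1, monotonicity and integrability give $|x|e^{-g(x)/2}\to0$ as $|x|\to\infty$. So $\tilde g(x)=g(x)-\log x^2$ is bounded below and tends to infinity with $|x|$, and

$$F_t(s)=\mathrm E\log W_t^2+\mathrm E\tilde g(W_t/s)\to\infty.$$

Hence the infima converge, and $F$ attains its infimum. If (10) failed, Lemma 1(c) would give a subsequence contradicting this convergence.

The last claim is the one-dimensional inequality of Anderson (1955). The variable $S$ is a Gaussian scale mixture, so its density is even and strictly decreasing on $(0,\infty)$. Thus $P(|\beta S+u|>v)>P(|\beta S|>v)$ for all $u\ne0$ and $v>0$. Since $g$ is nonconstant and non-decreasing in $|x|$,

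$$\mathrm Eg((\beta S+u)/s)>\mathrm Eg(\beta S/s)\qquad(u\ne0).$$

Take an $s$ attaining $N(W)$, any $s$ for the Jeffreys prior, and condition on $\sum_i\xi_iX_i$. This gives $N(W)\ge N(\beta S)$, strictly if $\xi_1>0$. ∎

The next lemma removes the prior from the problem. Let $h^{[M]}$ denote $h$ with its $M$ largest entries in magnitude set to zero.

**Lemma 3.** *Let $A_t>0$, and for splittings of $k_t^\star$ put $P_t=\|h_t\|_\alpha\|k_t\|_q/A_t$. Assume:*

*(A) Some family of splittings has $P_t\le1+o(1)$ and $\|h_t\|_\infty/\|h_t\|_\alpha\to0$.*

*(B) Along any sequence of splittings with $t\to\infty$ and $P_t$ bounded, $\liminf\|h_t^{[M]}\|_\alpha\|k_t\|_q/A_t\ge1$ for every fixed $M$.*

*Then the family in (A) is optimal after rescaling, and every optimal family has $P_t\to1$.*

*Proof.* For the family in (A), Lemma 1(c) gives $W_{h_t}/\|h_t\|_\alpha\Rightarrow S$. By (8) and Lemma 2, after rescaling it satisfies

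$$J(k_t,h_t)\le N(S)+2\log A_t+o(1).\tag{11}$$

Now take any sequence of splittings satisfying (11). By (8) and (10), $P_t$ is bounded. From any subsequence, extract a further one along which $P_t\to P$ and (9) holds for $h_t/\|h_t\|_\alpha$. Condition (B) gives $P(1-\sum_{i\le M}\xi_i^\alpha)^{1/\alpha}\ge1$ for all $M$, so $P\beta\ge1$. By Lemma 2,

$$\liminf\,[J(k_t,h_t)-2\log A_t]\ge N(W)+2\log P\ge N(S)+2\log(P\beta)\ge N(S).$$

By (11), equality holds throughout. The strict inequality in Lemma 2 then forces $\xi_1=0$, so $\beta=1$ and $P=1$. Thus (11) implies both $P_t\to1$ and equality in (11). It follows that $J_t^\star=N(S)+2\log A_t+o(1)$, which gives both claims. ∎

### Proof of Theorem 1

Here $\alpha=q=2$. For a splitting put $P=\|h\|_2\|k\|_2/a$. Since $|\hat k||\hat h|=|\hat k^\star|$, Cauchy–Schwarz and Parseval give

$$P\ge1,\qquad\int R\,d\mu\le1,\qquad\int R^{-1}d\mu\le P^2.\tag{12}$$

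For $\varepsilon>0$, define a splitting by

$$\hat k=(|\hat k^\star|^2+\varepsilon^2a^2)^{1/4},\qquad\hat h=\hat k^\star/\hat k.$$

Both sequences are real, and $k\in\ell_1$ by the Wiener–Lévy theorem. They satisfy

$$|\hat h|^2\le|\hat k^\star|,\qquad\|k\|_2^2\le(1+\varepsilon)a,\tag{13}$$

so $P^2\le1+\varepsilon$. By (8) and (10), $J^\star\le2\log a+C_0$, while every splitting has $J\ge2\log(Pa)-C_0$. Hence $P^2\le e^{2C_0+J-J^\star}$, and (12) proves part 1.

For the other parts we apply Lemma 3 with $A_t=a_t$, omitting the index $t$. Any splitting satisfying (13) has $\|h\|_2\ge a/\|k\|_2\ge\sqrt{a/(1+\varepsilon)}$ and

$$\|h\|_\infty\le\int|\hat k^\star|^{1/2}\le\sqrt{a|B|}+\sqrt{a\,\mu(B^c)}=o(\sqrt a).$$

Letting $\varepsilon\to0$ with $t$ verifies (A). In the setting of part 3, take $k=b$ and $\hat h=\hat k^\star/\hat b$, with $\hat h=0$ where $\hat b=0$. This splitting satisfies (13) with $\varepsilon=0$, so it also verifies (A).

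For (B), the Fourier transform of $h-h^{[M]}$ is bounded by $\sqrt M\|h\|_2$. Therefore

$$a\,\mu(B)=\int_B|\hat k||\hat h|\le\|k\|_2\|h^{[M]}\|_2+\sqrt{M|B|}\,\|k\|_2\|h\|_2.$$

The last term is $o(a)$ when $P$ is bounded, which proves (B). Lemma 3 now gives part 3, and shows that optimal families have $P\to1$.

The two functions compared in (5) are probability densities, so their $L^1$ distance is $2\int(1-R)_+d\mu$. By Cauchy–Schwarz and (12),

$$\Big(\int|R-1|\,d\mu\Big)^2\le\int R\,d\mu\int(R-2+R^{-1})\,d\mu\le P^2-1\to0.$$

The bounds (12) also hold with $k$ and $h$ exchanged, which gives the claim for $h_t$. ∎

### Proof of Theorem 2 for $\alpha>1$, and of Corollary 1

Let $1<\alpha\le2$ and $1<q<\alpha'$. Define $r\in(1,\infty)$ by $1/r'=1/\alpha'+1/q'$, and put $\theta=r'/q'=\alpha'/(\alpha'+q')$. For $q=2$ this equals $\alpha/(3\alpha-2)$. We use two published results on $\mathbb R^d$, in which $\mathcal N(z;u,\Sigma)$ denotes a Gaussian density.

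*Sharp Young inequality* (Beckner, 1975; Brascamp and Lieb, 1976; Lieb and Loss, 2001, Theorem 4.2). Let $C_Y$ be the best constant in $\|H*K\|_r\le C_Y\|H\|_\alpha\|K\|_q$. Nonzero complex functions attain equality exactly when

$$H(z)=c_1e^{i\zeta\cdot z}\mathcal N(z;u_1,(1-\theta)\Sigma),\qquad K(z)=c_2e^{i\zeta\cdot z}\mathcal N(z;u_2,\theta\Sigma),\tag{14}$$

with $c_1,c_2\in\mathbb C\setminus\{0\}$, $\zeta,u_1,u_2\in\mathbb R^d$ and $\Sigma$ positive definite.

*Stability* (Christ, 2011, Theorem 1.1). If $\|H_t*K_t\|_r/(\|H_t\|_\alpha\|K_t\|_q)\to C_Y$, then there are pairs $(\tilde H_t,\tilde K_t)$ of the form (14) with $\|H_t-\tilde H_t\|_\alpha=o(\|H_t\|_\alpha)$ and $\|K_t-\tilde K_t\|_q=o(\|K_t\|_q)$.

**Passage to the continuum.** Let $\chi_t$ be the uniform probability density on the centered cube of side $t^{-1/2}$. For a sequence $v$, put $I_tv=\sum_jv_j\chi_t(\cdot-j/\sqrt t)$. Then

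$$\|I_tv\|_p=t^{d/(2p')}\|v\|_p,\qquad I_th*I_tk=I_t(h*k)*\chi_t.$$

Let $\Phi_s$ be the centered Gaussian density with covariance $s\,\mathrm{Id}$. For fixed $s>0$, the local central limit theorem gives $I_tG_{st}\to\Phi_s$ uniformly. By Scheffé's lemma the convergence also holds in $L^1$, and hence in every $L^p$. For any splittings of $G_t$, the functions $H_t=I_th_t$ and $K_t=I_tk_t$ therefore satisfy

$$H_t*K_t\to\Phi_1\quad\text{in }L^r.\tag{15}$$

We apply Lemma 3 with $A_t=t^{-d/(2r')}\|\Phi_1\|_r/C_Y$, so that $P_t=C_Y\|H_t\|_\alpha\|K_t\|_q/\|\Phi_1\|_r$.

**Condition (A).** Take $k_t=G_{\theta t}$ and $h_t=G_{(1-\theta)t}$. The pair $(\Phi_{1-\theta},\Phi_\theta)$ has the form (14), so $P_t\to1$. Also $\|h_t\|_\infty/\|h_t\|_\alpha=O(t^{-d/(2\alpha)})$.

**Condition (B).** Let $\psi=(\Phi_1/\|\Phi_1\|_r)^{r-1}$. Then $\|\psi\|_{r'}=1$, $\langle\psi,\Phi_1\rangle=\|\Phi_1\|_r$ and $\psi\in L^{q'}$. Pairing (15) with $\psi$ gives

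$$\|\Phi_1\|_r-o(1)\le C_Y\|I_th_t^{[M]}\|_\alpha\|K_t\|_q+\|\psi\|_{q'}\|I_t(h_t-h_t^{[M]})\|_1\|K_t\|_q.$$

The $L^1$ norm here is at most $M\|h_t\|_\alpha=Mt^{-d/(2\alpha')}\|H_t\|_\alpha$. So the last term tends to zero when $P_t$ is bounded, which proves (B).

**Identification of the kernel.** By Lemma 3, multiples of $G_{\theta t}$ are optimal, and every optimal family has $P_t\to1$. Rescale such a family so that $\|K_t\|_q=\|\Phi_\theta\|_q$, which affects neither $P_t$ nor (6). By (15), the stability theorem applies. The resulting pairs, whose parameters depend on $t$, satisfy

$$\tilde H_t*\tilde K_t=c_1c_2e^{i\zeta\cdot z}\mathcal N(z;u_1+u_2,\Sigma)\to\Phi_1\quad\text{in }L^r.$$

Every subsequence has a further subsequence converging almost everywhere. Along it, the logarithm of the modulus is a quadratic polynomial that converges almost everywhere. Its coefficients therefore converge, and $\Sigma\to\mathrm{Id}$. The phase $e^{i(\zeta\cdot z+\arg c_1c_2)}$ tends to $1$ almost everywhere, and integrating it against $\Phi_1$ gives $\zeta\to0$. Both limits thus hold for the whole family.

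It follows that $\|\epsilon_tK_t(\cdot+u_2)-\Phi_\theta\|_q\to0$ for some complex $\epsilon_t$ of modulus one. Since $K_t$ is real, we may take $\epsilon_t=\pm1$. We may also round $u_2$ to a point $j_t/\sqrt t$, because translation is continuous in $L^q$. Finally $I_tG_{\theta t}\to\Phi_\theta$, and $I_t$ multiplies all $\ell_q$ norms by the same factor. This proves (6). ∎

### Proof of Theorem 2 for $\alpha\le1$

Let $\kappa=\inf_{h\ne0}[N(W_h)-2\log\|h\|_1]$. It is finite by (10), since $\|h\|_\alpha\ge\|h\|_1$. Every splitting satisfies

$$J(k,h)\ge\kappa+2\log(\|h\|_1\|k\|_2)\ge\kappa+2\log\|G_t\|_2.\tag{16}$$

The quantity defining $\kappa$ depends only on the magnitudes of the entries of $h$. It is continuous on $\ell_\alpha\setminus\{0\}$ by Lemmas 1(a) and 2. So $\kappa$ is approached by filters with finitely many entries $h_0>h_1>\dots>h_l>0$, placed consecutively along one axis.

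For such a filter, $\hat h$ has no zeros, by the Eneström–Kakeya argument. Indeed, with $h_{l+1}=0$,

$$(1-z)\sum_jh_jz^j=h_0-\sum_{j=1}^{l+1}(h_{j-1}-h_j)z^j.$$

On $|z|=1$ the right side vanishes only at $z=1$, and there $\sum_jh_j>0$.

Thus $(h^{-1}*G_t,h)$ is a splitting. The probability density $|\hat G_t|^2/\|G_t\|_2^2$ concentrates at $\omega=0$, so $\|h^{-1}*G_t\|_2/\|G_t\|_2\to1/\|h\|_1$. With (8) and (16), this gives $J^\star_t=\kappa+2\log\|G_t\|_2+o(1)$.

By (16), every optimal family therefore has $\|h_t\|_1\|k_t\|_2/\|G_t\|_2\to1$. On the other hand,

$$\|G_t\|_2^2=\sum_jh_{t,j}\langle k_t(\cdot-j),G_t\rangle\le\|h_t\|_1\max_j|\langle k_t(\cdot-j),G_t\rangle|.$$

So some signed shift of $k_t$ has normalized correlation with $G_t$ tending to one, which is (6) with $\theta=1$. ∎

### Proof of Theorem 3

For the Jeffreys prior, $\mathcal L(x/s,sk)=\mathcal L(x,k)$, so we may assume $\|k\|_2=1$. Note that $\eta\le1$. Put

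$$h=k^{-1}*k^\star,\qquad v=k^{-1}*y=h*x^\star+k^{-1}*n,\qquad\tau=\sqrt\lambda/\eta.$$

The definition of $g_{\rm VB}$ gives

$$\max(\log x^2,\log\lambda-1)\le g_{\rm VB}(x,\lambda)\le\log(x^2+\lambda),$$

where the upper bound comes from $\gamma=x^2$. Also $\|y-k*x\|_2\ge\eta\|v-x\|_2$. Taking $x=v$ for the upper bound, we obtain

$$\sum_iF_-(v_i)\le\min_x\mathcal L(x,k)\le\sum_iF_+(v_i),$$

where

$$F_+(w)=\log(w^2+\lambda),\qquad F_-(w)=\min_x\Big[\frac{(x-w)^2}{\tau^2}+\max(\log x^2,\log\lambda-1)\Big].$$

**Large-image limit.** Both functions are Lipschitz. Hence the averages $m^{-1}\sum_iF_\pm(v_i)$ are Lipschitz in the filter pair $(h,k^{-1})\in\ell_1\times\ell_1$. Their Lipschitz constants are at most a fixed multiple of $m^{-1}\sum_i(|x_i^\star|+|n_i|)$, which is bounded in probability because $\alpha>1$.

For finitely supported filters, the averages converge by the law of large numbers. The pairs arising from $\mathcal K$ form a compact set, since inversion is continuous in $\ell_1$. A finite net of finitely supported pairs therefore gives convergence in probability, uniformly over $\mathcal K$, to $\mathrm EF_\pm(V)$. Here $V=W_h+\sigma Z$, with $Z$ an independent standard normal and $\sigma\le\sqrt\lambda\,\|k^{-1}\|_2\le\tau$.

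**Comparison with $J=\mathrm E\log W_h^2$.** Since $\|h\|_\alpha\ge\|h\|_2\ge a$, Lemma 1(b) bounds the densities of $W_h$ and $V$ by $C/a$. By the symmetry of $Z$,

$$|\mathrm E\log V^2-J|=\Big|\mathrm E\log\Big|1-\frac{\sigma^2Z^2}{W_h^2}\Big|\Big|\le\frac{C\sigma}a\int_{\mathbb R}\big|\log|1-u^{-2}|\big|\,du\le\frac{C\tau}a.$$

Next,

$$\mathrm EF_+(V)-\mathrm E\log V^2\le\frac Ca\int_{\mathbb R}\log(1+\lambda/w^2)\,dw\le\frac{C\sqrt\lambda}a.$$

For $F_-$, put $\Lambda=\log(e/\eta^2)\ge1$ and $w=\tau u$. Then $\log w^2-F_-(w)$ equals

$$D(u)=\max_z\big[\log u^2-(z-u)^2-\max(\log z^2,-\Lambda)\big].$$

We always have $D(u)\le\Lambda+\log u^2$. If $|z|\ge|u|/2$, the bracket is at most $4|z-u|/|u|-(z-u)^2\le4/u^2$. If $|z|<|u|/2$, it is at most $\log u^2-u^2/4+\Lambda$, which is negative for $|u|\ge5\sqrt\Lambda$. Hence $\int\max(D,0)\le C\Lambda^{3/2}$, and

$$\mathrm E\log V^2-\mathrm EF_-(V)\le C\tau\Lambda^{3/2}/a.$$

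These three estimates give (7), after enlarging $C$ to absorb the vanishing sampling error. ∎
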